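\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\ii{\mathrm{i}}
\newcommand\be{\mathbf{e}}
\newcommand\bz{\mathbf{z}}
\newcommand\dist{\operatorname{dist}}
\newcommand\step[1]{\smallskip\noindent\emph{#1.\ step:}}

\title{Multigrid methods: maximum norm and $\ell^q$ bounds for symmetric V-cycles from subdivision schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subdivision schemes converge in the maximum norm, while the multigrid methods built from them are analyzed in the energy norm. We study how far their optimality extends to the $\ell^q$ norms. We consider symmetric Galerkin V-cycles of any arity, with a fixed number of standard circulant smoothing steps, for circulant matrices of size $n$ whose polynomial symbol is positive except for a zero of order $m$ at the origin. The subdivision scheme satisfies zero conditions of order $m/2$ and a simple form of Cohen's condition, and its limit function lies in $H^{m/2}$.

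We show that no such V-cycle is optimal in the maximum norm, however high the degree of polynomial generation. One cycle can amplify the error by $c\log n$, and at least $c\log\log n$ cycles are needed to reduce it. Suppose in addition that zero conditions of order $m+1$ hold, and that either the scheme has the Sobolev regularity of the B-spline of degree $m$ or enough smoothing steps are used. Then both bounds are sharp, and the V-cycle is optimal in $\ell^q$ for every $1<q<\infty$. We apply the results to binary and ternary pseudo-splines.
\end{abstract}

\section{Introduction}

We consider the multigrid solution of a linear system
\begin{equation}\label{eq:sys}
A_n\mathbf{x}=\mathbf{b}_n,\qquad \mathbf{x}\in\CC^n,
\end{equation}
where $A_n$ is circulant and its symbol is positive except for a zero of order $m$ at the origin. Each V-cycle multiplies the error by a matrix $E$. We call the method \emph{optimal} in a given norm if $\|E^k\|\le C\rho^k$, with $C$ and $\rho<1$ independent of $n$.

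Charina, Donatelli, Romani and Turati \cite{CDRT} take the grid transfer operator from a subdivision scheme of arity $g$. They derive the V-cycle approximation property from generation of polynomials of degree $m-1$, combined with $\ell^\infty$-stability or with Cohen's condition. Their analysis concerns the energy norm, as do the V-cycle results in \cite{AD,ADS,McC}. Convergence and stability of subdivision, on the other hand, are defined in \cite{CDRT} in the maximum norm, and the pseudo-splines used there reach any degree of generation and any smoothness. One may therefore hope that a good enough scheme makes the V-cycle optimal in the maximum norm as well.

The main contribution of this paper is a lower bound that rules this out, together with a matching upper bound. For $1\le q\le\infty$ and a V-cycle with $\ell\asymp\log n$ coarse levels, put
\begin{equation}\label{eq:Lambda}
\bar q=\max\Big\{q,\frac{q}{q-1}\Big\},\qquad \Lambda=\min\{\bar q,\ell\}.
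\end{equation}
For symmetric Galerkin V-cycles with circulant smoothers we prove
\begin{equation}\label{eq:main}
K^{-k}\Lambda\ \le\ \|E^k\|_q\ \le\ C\rho^k\Lambda,\qquad 1\le k\le \Lambda/K,
\end{equation}
with $K$, $C$ and $\rho<1$ independent of $n$, $q$ and $k$.

The lower bound, Theorem \ref{t:lower}, holds under assumptions (A1)--(A3) of section \ref{sec:background}. These require zero conditions of order $m/2$, the form of Cohen's condition used in \cite{CDRT}, a basic limit function in $H^{m/2}$, and a smoother such as damped Jacobi with a fixed number of steps.

The upper bound, Theorem \ref{t:upper}, holds for all $k\ge1$. It also requires zero conditions of order $m+1$, one more than in \cite{CDRT}, and either a limit function in $H^\sigma$ for all $\sigma<m+\frac12$ or a small smoothing factor. For instance, B-splines of degree at least $m$ qualify with a single pre- and post-smoothing step. Under these hypotheses a fixed error reduction takes $\Theta(1+\log\Lambda)$ cycles. This number is bounded for each $1<q<\infty$, and it is $\Theta(\log\log n)$ for $q=1$ and $q=\infty$.

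The maximum norm results known to us concern two-grid methods and W-cycles with sufficiently many smoothing steps. Reusken proved uniform contraction for two-point boundary value problems \cite{Reu1}. For linear elements in the plane he showed that the two-grid bound must contain a logarithm \cite{Reu2}. The recent preprint \cite{Lp} treats $L^p$ and $W^{1,p}$ norms, and obtains a mesh independent maximum norm contraction of the W-cycle for elements of degree at least two. In that setting a higher order removes the logarithm. The logarithm in \eqref{eq:main} is present already in one dimension and for every order, because it accumulates over the levels of the V-cycle. We are not aware of an earlier proof of either bound in \eqref{eq:main}.

Both proofs start from the additive form of the V-cycle, see \cite{Vas}. In the Fourier basis it is a sum of rank one matrices indexed by a tree, as in the hierarchical Anderson model \cite{Kri}. We express each off-diagonal entry of the resolvent by a quotient of determinants, in the spirit of the path formulas for Gaussian graphical models \cite{JW}. This one identity excludes cancellation in certain entries of $E^k$, which leads to the lower bound. It also bounds the resolvent of $E$ outside the unit disc by its value at $-1$, which is itself governed by a subdivision scheme. To pass from there to $\ell^q$ we use commutators, a standard device for localized matrices \cite{Jaf}, and the Calder\'on--Zygmund theorem.

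Section \ref{sec:background} fixes the setting and collects basic estimates. Section \ref{sec:main} contains the resolvent identity and the proofs of the two bounds. In section \ref{sec:splines} we check the hypotheses for the pseudo-splines tested in \cite{CDRT}. Section \ref{sec:concl} lists the cases that are not covered.

\section{Background and notation}\label{sec:background}

We identify $\TT=\RR/2\pi\ZZ$ with $(-\pi,\pi]$ and write $[\xi]$ for the representative of $\xi\in\RR$. A star denotes the conjugate transpose. The positive constants $c$ and $C$ may depend on the arity, the symbols, the smoothers and the size of the coarsest grid. They never depend on $n$, on the level, on $k$ or on $q$.

\subsection{Subdivision symbols}

Fix an arity $g\ge2$ and a finite mask with symbol $p(x)=\sum_\alpha \mathrm p_\alpha e^{-\ii\alpha x}$, and put $a=p/g$. The symbol satisfies the \emph{zero conditions of order $r$} if
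\begin{equation}\label{eq:zero}
a(x)=\Big(\frac{1-e^{-\ii gx}}{g(1-e^{-\ii x})}\Big)^{r}b(x),\qquad b(0)=1,
\end{equation}
for a trigonometric polynomial $b$. For a convergent scheme this is equivalent to generation of polynomials up to degree $r-1$, see \cite[Theorem 2.4]{CDRT}. The product
\begin{equation}\label{eq:phi}
\hat\phi(\xi)=\prod_{i\ge1}a(\xi/g^i)=\Big(\frac{1-e^{-\ii\xi}}{\ii\xi}\Big)^r\prod_{i\ge1}b(\xi/g^i)
\end{equation}
defines a compactly supported distribution $\phi$. It is the basic limit function when the scheme converges. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] The symbol $f$ of $A_n$ is a real trigonometric polynomial, positive on $\TT\setminus\{0\}$, with a zero of (even) order $m\ge2$ at $0$.
\item[(A2)] The symbol $p$ satisfies the zero conditions of some order $r\ge m/2$, it does not vanish on $[-\pi/g,\pi/g]$, and $\phi\in H^{m/2}(\RR)$.
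\end{itemize}
The second condition in (A2) is the version of Cohen's condition in \cite[Theorem 3.9]{CDRT}. The third is not imposed in \cite{CDRT}. It says that $\phi$ has finite energy, and we use it to make all estimates uniform in the level.

By (A2), $\hat\phi$ has no zero in $[-\pi,\pi]$, and $\hat\phi$ and $\hat\phi'$ are bounded on $\RR$. With $I_j=(-\pi g^j,\pi g^j]$ we have
\begin{equation}\label{eq:partial}
\prod_{i=1}^j a(\xi/g^i)=\frac{\hat\phi(\xi)}{\hat\phi(\xi/g^j)},\qquad \xi\in I_j .
\end{equation}
We also need the counting function
\[
\nu(\xi)=\#\{i\ge1:\ [\xi/g^i]\notin(-\pi/g,\pi/g]\}.
\]
An index $i$ is not counted exactly when $[\xi/g^i]=[\xi/g^{i-1}]/g$. If $\xi\in I_j$, no index $i>j$ is counted.

\subsection{The V-cycle for circulant matrices}

Fix the size $N\ge1$ of the coarsest grid. For $\ell\ge1$ let $n=Ng^\ell$ and $n_j=n/g^j$, $j=0,\dots,\ell$. The frequencies and the Fourier vectors on level $j$ are
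\[
X_j=\{x\in\TT:\ n_jx=0\},\qquad \be_{j,x}=n_j^{-1/2}(e^{\ii\alpha x})_{\alpha=0}^{n_j-1}.
\]
The circulant $C_{n_j}(h)$ multiplies $\be_{j,x}$ by $h(x)$. For $\bz\in\CC^n$ and $T\in\CC^{n\times n}$ we write $\hat z(x)=\be_{0,x}^*\bz$ and $\widehat T(x,x')=\be_{0,x}^*T\be_{0,x'}$.

The grid transfer operator $P_j$ is upsampling by $g$ followed by $C_{n_j}(p)$, that is,
\[
P_j\be_{j+1,y}=g^{1/2}\sum_{gx=y}a(x)\,\be_{j,x}.
\]
The Galerkin matrices $A_{n_{j+1}}=P_j^*A_{n_j}P_j$ are circulant, $A_{n_j}=C_{n_j}(f_j)$ with $f_0=f$. Their rescaled symbols $F_j=g^{(m-1)j}f_j$ satisfy
\begin{equation}\label{eq:F}
F_{j+1}(y)=g^m\sum_{gx=y}|a(x)|^2F_j(x).
\end{equation}

\begin{lemma}\label{l:F}
The trigonometric polynomials $F_j$ have bounded degrees and bounded coefficients, and $c|y|^m\le F_j(y)\le C|y|^m$ for $y\in\TT$.
\end{lemma}

\begin{proof}
By \eqref{eq:F}, \eqref{eq:partial} and (A1), $F_j(y)$ lies between two constant multiples of
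\[
\sum_{\xi\in I_j,\ [\xi]=y}|\xi|^m|\hat\phi(\xi)|^2 .
\]
The term $\xi=y$ gives the lower bound. Integration over $y$ and $\phi\in H^{m/2}$ bound the mean of $F_j\ge0$, and hence all its coefficients. The degrees are bounded since $\deg F_{j+1}\le(\deg|a|^2+\deg F_j)/g$. As $2r\ge m$, induction in \eqref{eq:F} shows that $F_j$ vanishes at $0$ to order at least $m$. Taylor's formula gives the upper bound.
\end{proof}

Post-smoothing on level $j$, with all its steps, multiplies the error by $S_j=C_{n_j}(s_j)$. Pre-smoothing multiplies it by $S_j^*$. The sequence $s_0,s_1,\dots$ is fixed, and it satisfies our last standing assumption.
\begin{itemize}
\item[(A3)] We have $s_j(0)=1$ and $1-|s_j|^2=w_jF_j$, where $s_j,w_j\in C^1(\TT)$ and
\[
c\le w_j\le C,\qquad |s_j'|+|w_j'|\le C,\qquad \int_\TT\log|s_j|\ge-C .
\]
\end{itemize}
The bound $w_j\ge c$ is the usual smoothing property. By (A3) and Lemma \ref{l:F}, the \emph{smoothing factor}
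\[
\mu=\sup_j\ \max_{\pi/g\le|x|\le\pi}|s_j(x)|
\]
lies in $(0,1)$.

\begin{example}\label{ex:smoothers}
The Richardson and damped Jacobi methods have $s_j=1-\omega_jF_j$ and $w_j=\omega_j(2-\omega_jF_j)$. We admit all weights with $c\le\omega_j\max F_j\le2-c$.

For the circulant version of the Gauss--Seidel method, as used in local Fourier analysis, write $F_j=\langle F_j\rangle+G_j+\overline{G_j}$. Here $\langle F_j\rangle$ is the mean and $G_j$ collects the terms of positive frequency. Then
\[
s_j=-\frac{\overline{G_j}}{\langle F_j\rangle+G_j},\qquad w_j=\frac{\langle F_j\rangle}{|\langle F_j\rangle+G_j|^2},\qquad \operatorname{Re}(\langle F_j\rangle+G_j)\ge\tfrac12\langle F_j\rangle .
\]

In both cases (A3) follows from Lemma \ref{l:F}. For the integral we use Mahler's inequality \cite{Mah}, by which an algebraic polynomial $Q$ satisfies
\[
|Q(1)|\le2^{\deg Q}\exp\Big(\frac1{2\pi}\int_\TT\log|Q(e^{\ii x})|\,dx\Big).
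\]
Replacing $s_j$ by a fixed power preserves (A3), so any fixed number of steps is allowed.
\end{example}

The matrices $A_{n_j}$ are singular, and we solve \eqref{eq:sys} in the space of vectors with mean zero. By \eqref{eq:zero}, $P_j$ and $P_j^*$ map such vectors to such vectors. On these spaces the symmetric V-cycle has the iteration matrix $E=E_0$, where
\begin{equation}\label{eq:cycle}
E_\ell=0,\qquad E_j=S_j\big(I-P_j(I-E_{j+1})A_{n_{j+1}}^{-1}P_j^*A_{n_j}\big)S_j^* .
\end{equation}
We extend $E$ by zero on the constant vectors. Residuals are propagated by $E^*$, because $A_nE=E^*A_n$. Since $\bar q$ is the same for conjugate exponents, our bounds for $\|E^k\|_q$ apply to errors and residuals alike.

The next lemma is the known energy norm estimate \cite{CDRT,McC}. We include the short argument to show that the constant does not depend on $\ell$. For $gx\ne0$ put
\[
c_j(x)=a(x)\Big(\frac{g^mF_j(x)}{F_{j+1}(gx)}\Big)^{1/2},\qquad\text{so that}\qquad\sum_{gx=y}|c_j(x)|^2=1,\quad y\neq0 .
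\]

\begin{lemma}\label{l:energy}
If $r\ge m$, then the eigenvalues of $E$ lie in $[0,1-\delta]$ for some $\delta\in(0,1)$ independent of $\ell$.
\end{lemma}

\begin{proof}
In the bases $f_j(x)^{-1/2}\be_{j,x}$, $x\ne0$, the operator $P_j$ is an isometry $W$ with columns $(c_j(x))_{gx=y}$, and
\[
E_j=S_j(I-WW^*+WE_{j+1}W^*)S_j^* .
\]
If $gx=y\ne0$ and $x\ne y/g$, then $|x|\ge\pi/g$ and $|c_j(x)|^2\le C|y|^{2r-m}\le C|y|^m$. Thus $1-|c_j(y/g)|^2\le C|y/g|^m$. The frequencies $x\neq 0$ with $gx=0$ also satisfy $|x|\ge\pi/g$. It follows that $I-WW^*\le C\operatorname{diag}(|x|^m)$, and (A3) gives
\[
S_j^*S_j\le I-\delta(I-WW^*).
\]
If $0\le E_{j+1}\le(1-\delta)I$, then $0\le E_j\le S_j(I-\delta WW^*)S_j^*$. The norm of the last matrix is at most $\|(I-\delta WW^*)(I-\delta(I-WW^*))\|_2=1-\delta$.
\end{proof}

We now unfold \eqref{eq:cycle}. To account for the exact solve, we replace $w_\ell$ by a function that equals $1/F_\ell$ on $X_\ell\setminus\{0\}$ and obeys bounds as in (A3). Put $d_j=w_jF_j$ and $Q_j=S_0P_0\cdots S_{j-1}P_{j-1}$. Since circulants commute, \eqref{eq:cycle} gives
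\[
I-E=\sum_{j=0}^\ell Q_j\,C_{n_j}(d_j/f_j)\,Q_j^*A_n
\]
on vectors with mean zero. Define the $2\pi g^j$-periodic functions
\[
U_j(\xi)=\prod_{i=1}^j(s_{j-i}\,a)(\xi/g^i),\qquad V_j(\xi)=\overline{U_j(\xi)}\,g^{jm}f(\xi/g^j)\,w_j(\xi).
\]
In their arguments, $g^jx$ is not reduced modulo $2\pi$. We have $Q_j\be_{j,y}=g^{j/2}\sum_{g^jx=y}U_j(g^jx)\be_{0,x}$. Therefore, with $\Pi$ the orthogonal projection onto the constants,
\begin{equation}\label{eq:additive}
E=I-\Pi-\sum_{j=0}^\ell T_j,\qquad
\widehat T_j(x,x')=\begin{cases}U_j(g^jx)V_j(g^jx'),& [g^jx]=[g^jx'],\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Here $V_j(g^jx')=0$ whenever $[g^jx']=0$. This follows from $f(0)=0$ if $x'=0$, and from \eqref{eq:zero} otherwise. Finally, \eqref{eq:partial} and the product rule give
\begin{equation}\label{eq:U}
|U_j(\xi)|+|U_j'(\xi)|\le C\big(|\hat\phi(\xi)|+|\hat\phi'(\xi)|\big)\mu^{\nu(\xi)},\qquad\xi\in I_j .
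\end{equation}
In particular, the $U_j$ are uniformly bounded and uniformly Lipschitz, and $U_j(0)=1$.

\section{Properties of the V-cycle in the $\ell^q$ norms}\label{sec:main}

Subsection \ref{sec:tree} describes the resolvent of $E$ in the Fourier basis. We deduce the lower bound in subsection \ref{sec:lower} and the upper bound in subsection \ref{sec:upper}.

\subsection{The tree of frequencies}\label{sec:tree}

A \emph{node} is a pair $v=(j,y)$ with $0\le j\le\ell$ and $y\in X_j\setminus\{0\}$. Its children are the nodes $(j-1,y')$ with $gy'=y$. The nodes form a forest, and we identify its leaves with the frequencies $x\in X_0\setminus\{0\}$. The leaves below $v$ form the set $L(v)=\{x:[g^jx]=y\}$. We write $v'\preceq v$ if $L(v')\subseteq L(v)$.

Put $d_v=d_j(y)\in(0,1]$. If $v$ has a parent, put $s_v=s_j(y)$ and $c_v=c_j(y)$, and note that $d_v=1-|s_v|^2$. Define a vector indexed by the leaves by
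\[
u_v(x)=U_j(g^jx)\Big(\frac{g^{jm}f(x)}{F_j(y)}\Big)^{1/2}\quad\text{for }x\in L(v),\qquad u_v(x)=0\quad\text{otherwise.}
\]
For a leaf, $u_v$ is a coordinate vector. Otherwise $u_v=\sum s_{v'}c_{v'}u_{v'}$, where $v'$ runs over the children of $v$. By \eqref{eq:additive}, for leaves $x$ and $x'$,
\begin{equation}\label{eq:B}
\widehat{E^k}(x,x')=\Big(\frac{f(x')}{f(x)}\Big)^{1/2}\big((I-B)^k\big)_{xx'},\qquad B=\sum_v d_vu_vu_v^* .
\end{equation}

Let $B_v$ be the part of this sum over $v'\preceq v$, and let $B_v^\circ=B_v-d_vu_vu_v^*$. Thus $B_v^\circ$ is the direct sum of the matrices $B_{v'}$ of the children. We claim that
\begin{equation}\label{eq:contr}
B_v^\circ+u_vu_v^*\le I .
\end{equation}
This is clear for a leaf. If it holds for the children $v'$ of $v$, then $I-B_v^\circ\ge\sum|s_{v'}|^2u_{v'}u_{v'}^*$. The right side is at least $u_vu_v^*$ by the Cauchy--Schwarz inequality, since $\sum|c_{v'}|^2=1$. This proves \eqref{eq:contr}, and in particular $0\le B\le I$.

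For $0<t<1$ put $u_v^t=(I-tB_v^\circ)^{-1}u_v$ and
\[
\Gamma_v(t)=\frac{\det(I-tB_v^\circ)}{\det(I-tB_v)}=\frac1{1-t\,d_v\,u_v^*u_v^t}.
\]
The Sherman--Morrison formula gives $(I-tB_v)^{-1}u_v=\Gamma_v(t)u_v^t$ and
\[
(I-tB_v)^{-1}=(I-tB_v^\circ)^{-1}+t\,d_v\Gamma_v(t)\,u_v^t(u_v^t)^* .
\]
By induction over the forest,
\begin{equation}\label{eq:dressed}
u_v^t(x)=u_v(x)\prod_{x\preceq v'\prec v}\Gamma_{v'}(t),\qquad (I-tB)^{-1}=I+t\sum_vd_v\Gamma_v(t)\,u_v^t(u_v^t)^* .
\end{equation}
Leaves without a common ancestor lie in different diagonal blocks of $B$. For all other pairs we have the following identity.

\begin{lemma}\label{l:path}
Let $x\ne x'$ be leaves with lowest common ancestor $v$. Let $\mathcal P$ be the set of nodes $v'\prec v$ such that $L(v')$ contains $x$ or $x'$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $B$. Then there are numbers $\lambda_i'\in[0,\lambda_i]$, with $\lambda_1'=\lambda_2'=0$, such that
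\begin{equation}\label{eq:path}
\big((\lambda I-B)^{-1}\big)_{xx'}=\frac{B_{xx'}}{\lambda^2}\prod_i\frac{\lambda-\lambda_i'}{\lambda-\lambda_i}
\end{equation}
as rational functions of $\lambda$, and
\[
\Xi:=\sum_i(\lambda_i-\lambda_i')\ \ge\ \sum_{v'\in\mathcal P}d_{v'}\|u_{v'}\|_2^2 .
\]
\end{lemma}

\begin{proof}
For $v'\succeq v$, the restriction of $u_{v'}$ to $L(v)$ is a multiple $\theta_{v'}u_v$. Put
\[
\sigma=\sum_{v'\succeq v}d_{v'}|\theta_{v'}|^2>0,\qquad z=\sigma^{-1/2}\sum_{v'\succeq v}d_{v'}\overline{\theta_{v'}}\,u_{v'} .
\]
Then $z=\sigma^{1/2}u_v$ on $L(v)$, and $B_{xx'}=\sigma u_v(x)\overline{u_v(x')}$. The matrix $\sum_{v'\succeq v}d_{v'}u_{v'}u_{v'}^*-zz^*$ is positive semi-definite by the Cauchy--Schwarz inequality. Its diagonal vanishes on $L(v)$, and so do the corresponding rows and columns. Hence $\tilde B=B-zz^*$ is the direct sum of $B_v^\circ$ and a positive semi-definite matrix on the complement of $L(v)$.

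The leaves $x$ and $x'$ lie in different blocks of $\tilde B$. The Sherman--Morrison formula for $B=\tilde B+zz^*$ and \eqref{eq:dressed} therefore give
\[
\big((I-tB)^{-1}\big)_{xx'}=t\,\frac{\det(I-t\tilde B)}{\det(I-tB)}\,B_{xx'}\prod_{v'\in\mathcal P}\Gamma_{v'}(t).
\]
Now subtract from $\tilde B$ the terms $d_{v'}u_{v'}u_{v'}^*$, $v'\in\mathcal P$, parents before children, and call the result $B'$. Each subtraction replaces a diagonal block $B_{v'}$ by $B_{v'}^\circ$, so it multiplies the determinant by $\Gamma_{v'}(t)$. Thus
\[
\big((I-tB)^{-1}\big)_{xx'}=t\,B_{xx'}\frac{\det(I-tB')}{\det(I-tB)} .
\]
We have $0\le B'\le B$, and the rows $x$ and $x'$ of $B'$ vanish. Let $\lambda_i'$ be the eigenvalues of $B'$ in increasing order. The claims follow with $t=1/\lambda$ from the min-max principle and from $\Xi=\operatorname{tr}(B-B')$.
\end{proof}

The first consequence is that the entries of $(I-B)^k$ suffer no cancellation when $\Xi$ is large.

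\begin{proposition}\label{p:sign}
In the setting of Lemma \ref{l:path}, let $k\ge1$ and $\Xi\ge16k$. Then $((I-B)^k)_{xx'}=(-1)^k\psi B_{xx'}$ for a real number $\psi\ge1$.
\end{proposition}

\begin{proof}
Put $\lambda=1+1/\zeta$ in \eqref{eq:path}. For small $|\zeta|$ we get
\[
\sum_{h\ge0}\zeta^h\big((B-I)^h\big)_{xx'}=\zeta B_{xx'}\Psi(\zeta),\qquad
\Psi(\zeta)=\frac1{(1+\zeta)^2}\prod_i\frac{1+\zeta(1-\lambda_i')}{1+\zeta(1-\lambda_i)} .
\]
Write $\Psi=\sum_h\psi_h\zeta^h$ and $\Psi'/\Psi=\sum_h\omega_h\zeta^h$. Then $\psi_0=1$ and
\[
(-1)^h\omega_h=-2+\sum_i\big((1-\lambda_i')^{h+1}-(1-\lambda_i)^{h+1}\big).
\]
The last sum lies in $[0,(h+1)\Xi]$. So $\omega_0=\Xi-2$ and $|\omega_h|\le(h+1)\Xi$.

We show by induction that $\psi_i\ge8\psi_{i-1}$ for $1\le i\le k$. Assume this for all smaller indices. Since $\sum_{h\ge1}(h+1)8^{-h}=15/49$ and $\Xi\ge16k$,
\[
i\psi_i=\sum_{h=0}^{i-1}\omega_h\psi_{i-1-h}\ge\Big(\Xi-2-\frac{15}{49}\Xi\Big)\psi_{i-1}\ge\frac\Xi2\psi_{i-1}\ge8i\,\psi_{i-1}.
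\]
The claim follows with $\psi=\psi_{k-1}$.
\end{proof}

The second consequence is that one value of the resolvent controls all the values we need. The point $\lambda=2$ corresponds to the resolvent of $E$ at $-1$.

\begin{proposition}\label{p:dom}
Let $B\ge\delta I$ with $\delta\in(0,1)$, and let $|\lambda-1|\ge1$. Then, for all leaves $x$ and $x'$,
\[
\big|\big((\lambda I-B)^{-1}\big)_{xx'}\big|\le4\delta^{-2}\,\big|\big((2I-B)^{-1}\big)_{xx'}\big| .
\]
\end{proposition}

\begin{proof}
We have $|\lambda-\lambda_i|\ge\lambda_i\ge\delta$. This settles the case $x=x'$, because $(2I-B)^{-1}\ge\frac12I$. By continuity it remains to consider \eqref{eq:path} with $\lambda\ne0$.

Let $0\le\tau\le1$, and put $\zeta=\lambda-1$ and $\theta=1-\tau$. Then
\[
|\zeta+\theta|^2-(1+\theta)\operatorname{Re}(\zeta+\theta)=|\zeta|^2-(1-\theta)\operatorname{Re}\zeta-\theta\ge(|\zeta|-1)(|\zeta|+\theta)\ge0 .
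\]
This says that $\operatorname{Re}\frac1{\lambda-\tau}\le\frac1{2-\tau}$. Integration over $[\lambda_i',\lambda_i]$ yields
\[
\Big|\frac{\lambda-\lambda_i'}{\lambda-\lambda_i}\Big|\le\frac{2-\lambda_i'}{2-\lambda_i}.
\]
We use this for $i\ge3$. For $i=1,2$ the numerators in \eqref{eq:path} cancel the factor $\lambda^{-2}$, and $|\lambda-\lambda_i|\ge\frac\delta2(2-\lambda_i)$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{t:lower}
Assume \textup{(A1)--(A3)}, and define $\Lambda$ by \eqref{eq:Lambda}. There is a constant $K>1$ such that, for all $\ell\ge1$ and $1\le q\le\infty$,
\[
\|E^k\|_q\ge K^{-k}\Lambda,\qquad 1\le k\le\Lambda/K .
\]
\end{theorem}

\begin{proof}
The proof has four steps. The idea is that level $j$ forces $E^k$ to have entries of a definite total size at distances comparable to $g^j$ from the diagonal, and that these contributions add up.

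\step1 We pass to a smaller grid. Let $\ell'=\lfloor\Lambda\rfloor$, $n'=g^{\ell'}$ and $X'=\{x\in\TT:n'x=0\}$. If $x'\in X'$ and $\widehat T_j(x,x')\ne0$, then $[g^jx]=[g^jx']\ne0$, so $j<\ell'$ and $x\in X'$. Thus $E^k$ preserves the vectors of period $n'$. It induces a matrix $G\in\CC^{n'\times n'}$ with $\|G\|_q\le\|E^k\|_q$ and with the Fourier entries $\widehat G(x,x')=\widehat{E^k}(x,x')$, $x,x'\in X'$.

For integers $-n'/2<\beta\le n'/2$ let $D(\beta)=\frac1{n'}\sum_\alpha|G_{\alpha,\alpha+\beta}|$, with indices modulo $n'$. Then
\begin{equation}\label{eq:D}
\sum_\beta D(\beta)\le\min\{\|G\|_1,\|G\|_\infty\}\le(n')^{1/\bar q}\|G\|_q\le g\|E^k\|_q .
\end{equation}
For $x,\tau\in X'$ we have
\begin{equation}\label{eq:diag}
\widehat G(x+\tau,x)=\sum_\beta G_\tau(\beta)e^{\ii\beta x},\qquad G_\tau(\beta)=\frac1{n'}\sum_\alpha e^{-\ii\alpha\tau}G_{\alpha,\alpha+\beta},
\end{equation}
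and $|G_\tau(\beta)|\le D(\beta)$.

\step2 We choose test frequencies. By \eqref{eq:U} there is $y_0\in(0,\pi/4]$ such that $|U_j|\ge\frac12$ on $[0,4y_0]$ for all $j$. For a node $v=(j,y)$ with $y\in[y_0,4y_0]$, the leaf $y/g^j$ gives
\begin{equation}\label{eq:mass}
d_v\|u_v\|_2^2\ge w_j(y)\,g^{jm}f(y/g^j)\,|U_j(y)|^2\ge c_1>0 .
\end{equation}
Put
\[
\theta=\frac{y_0}{2\pi},\qquad h=\Big\lceil\frac{32k}{\theta c_1}\Big\rceil,\qquad \Phi_j(\xi)=U_j(\xi+2\pi)\overline{U_j(\xi)} .
\]
We claim that there is a constant $C_1$ such that, for each $j\ge h+3$, some $\xi_j\in[2\pi,2\pi+2\pi g^h]$ satisfies
\begin{itemize}
\item[(i)] $[\xi_j/g^i]\in[2y_0,3y_0]$ for at least $16k/c_1$ indices $i\in\{1,\dots,h\}$,
\item[(ii)] $|\Phi_j(\xi_j)|\ge e^{-C_1k}$.
\end{itemize}

Take $\xi$ uniformly at random in this interval. For $i\le h$, both $[\xi/g^i]$ and $[(\xi+2\pi)/g^i]$ are uniformly distributed on $\TT$. The number of indices in (i) has mean $\theta h$ and is at most $h$. So it is at least $\theta h/2\ge16k/c_1$ with probability at least $\theta/2$.

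Write $\log^-t=\max\{-\log t,0\}$. By (A3), the functions $\log^-|s_ia|$ have uniformly bounded integrals, and they are at most $C|x|$ on a fixed neighbourhood of $0$. For $i>h$, the points $\xi/g^i$ and $(\xi+2\pi)/g^i$ lie in $[0,4\pi g^{h-i}]$ and have density at most $g^{i-h}$. Hence each of the first $h+O(1)$ factors of $U_j$ contributes $O(1)$ to the mean of $\log^-|\Phi_j(\xi)|$, and the remaining factors contribute a convergent geometric series. This mean is therefore at most $Ck$. By Markov's inequality, (ii) fails with probability less than $\theta/2$ if $C_1$ is large. This proves the claim.

\step3 We compare $\widehat G$ on two arcs. Let $h'=C_2k$, where the large integer constant $C_2$ is fixed at the end of this step. For $h+3\le j\le\ell'-h'$ put
\[
\tau_j=2\pi g^{-j},\qquad J_j=X'\cap[0,2\pi g^{-j-h'}),
\]
and let $x_j$ be the smallest point of $X'$ with $g^jx_j\ge\xi_j$.

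Let $x\in x_j+J_j$ and $\xi=g^jx$. Then $|\xi-\xi_j|\le4\pi g^{-h'}$. The functions $\Phi_j$ are uniformly Lipschitz, so for large $C_2$ we have
\begin{equation}\label{eq:close}
|\xi-\xi_j|\le y_0,\qquad|\Phi_j(\xi)-\Phi_j(\xi_j)|\le\tfrac12e^{-C_1k}.
\end{equation}
Since $j\ge h+3$, both $x$ and $x+\tau_j$ lie in $(0,\pi]$. Since $U_j(\xi)\ne0$, we have $[\xi]\ne0$. So these two leaves have the lowest common ancestor $(j,[\xi])$. Their set $\mathcal P$ contains the nodes $(j-i,[\xi/g^i])$, $1\le i\le h$. By (i), \eqref{eq:close} and \eqref{eq:mass}, $\Xi\ge16k$. Proposition \ref{p:sign} and \eqref{eq:B} give
\[
\widehat G(x+\tau_j,x)=(-1)^k\psi\sum_{i=j}^\ell\widehat T_i(x+\tau_j,x),\qquad\psi\ge1 .
\]
By \eqref{eq:additive}, each term of this sum is a nonnegative multiple of $\Phi_j(\xi)$, because the factors from the levels $j,\dots,i-1$ are the same for both frequencies. For $i=j$ the multiple is $g^{jm}f(x)w_j(\xi)\ge c_2>0$. Put $\varepsilon=\frac14c_2e^{-C_1k}$. By (ii) and \eqref{eq:close}, each of the numbers $\widehat G(x+\tau_j,x)$, $x\in x_j+J_j$, has a component of at least $2\varepsilon$ in the direction of $(-1)^k\Phi_j(\xi_j)$. Their average thus has modulus at least $2\varepsilon$.

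Now let $x\in J_j$. We have $\widehat G(\tau_j,0)=0$. For $x\ne0$, \eqref{eq:B} and $0\le B\le I$ give
\[
|\widehat G(x+\tau_j,x)|\le\Big(\frac{f(x)}{f(x+\tau_j)}\Big)^{1/2}\le Cg^{-h'm/2}\le\varepsilon
\]
for large $C_2$. We fix $C_2$ accordingly.

\step4 We sum over the levels. The averages of $\widehat G(x+\tau_j,x)$ over $x_j+J_j$ and over $J_j$ differ by at least $\varepsilon$. By \eqref{eq:diag},
\[
\varepsilon\le\sum_{\beta\ne0}D(\beta)\,\Omega_j(\beta),\qquad
\Omega_j(\beta)=|e^{\ii\beta x_j}-1|\;\Big|\frac1{\#J_j}\sum_{x\in J_j}e^{\ii\beta x}\Big| .
\]
We have $x_j\le5\pi g^{h-j}$ and $\#J_j=n'g^{-j-h'}$. Summation of the geometric progression gives
\[
\Omega_j(\beta)\le\min\big\{2,\ 5\pi g^{h-j}|\beta|,\ g^{j+h'}/|\beta|\big\}.
\]
Hence $\sum_j\Omega_j(\beta)\le C(h+h')\le Ck$ for every $\beta\ne0$. If $k\le\Lambda/K$ and $K$ is large, there are at least $\Lambda/2$ admissible values of $j$. With \eqref{eq:D} we obtain
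\[
\tfrac12\varepsilon\Lambda\le Ck\,\|E^k\|_q .
\]
The theorem follows after enlarging $K$.
\end{proof}

\begin{corollary}\label{c:one}
Assume \textup{(A1)--(A3)}. For all large $\ell$ there is an initial error $\bz\neq0$ with mean zero such that
\[
\|E^k\bz\|_\infty\ge\ell^{1/3}\|\bz\|_\infty\qquad\text{for all }1\le k\le c\log\ell .
\]
\end{corollary}

\begin{proof}
Let $k_0=\lfloor\log\ell/(2\log K)\rfloor$. For each $1\le k\le k_0$, Theorem \ref{t:lower} gives $\bz_k$ with $\|\bz_k\|_\infty=1$ and $\|E^k\bz_k\|_\infty\ge\sqrt\ell$. Put $\bz=\sum_kt_k\bz_k$ with independent $t_k$, uniformly distributed on $[-1,1]$. Given the other coefficients, the set of $t_k$ with $\|E^k\bz\|_\infty\le\sqrt\ell/(2k_0)$ has diameter at most $1/k_0$. So some choice avoids all $k_0$ of these events. Subtracting the mean leaves $E^k\bz$ unchanged and yields a vector of norm at most $2k_0$.
\end{proof}

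\begin{remark}
The theorem does not extend to arbitrary smoothers. For $f(x)=2-2\cos x$, $g=2$ and linear interpolation, red-black relaxation turns the V-cycle into cyclic reduction, which is a direct solver. This smoother is not circulant.
\end{remark}

\subsection{Upper bound}\label{sec:upper}

We need one more hypothesis. The number $\mu_0>0$ in it depends only on $g$, $m$ and $p$, and is defined in the proof of Lemma \ref{l:decay}.
\begin{itemize}
\item[(A4)] The zero conditions of order $m+1$ hold, and
\begin{itemize}
\item[(a)] $\phi\in H^\sigma(\RR)$ for all $\sigma<m+\frac12$, or
\item[(b)] $\mu\le\mu_0$.
\end{itemize}
\end{itemize}
Case (a) puts no further condition on the smoother. Case (b) can always be reached with a fixed number of smoothing steps.

\begin{theorem}\label{t:upper}
Assume \textup{(A1)--(A4)}. There are constants $C$ and $\rho<1$ such that, for all $\ell\ge1$, $1\le q\le\infty$ and $k\ge1$,
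\[
\|E^k\|_q\le C\rho^k\Lambda .
\]
\end{theorem}

We prepare the proof with three auxiliary results, all under (A1)--(A4). Put
\[
\eta=\Big(\frac{2\mu}{1+\mu^2}\Big)^2,\qquad\text{so that}\qquad\mu^2\le\eta<1,
\]
and define
\begin{align*}
Z_1(\sigma,\theta)&=\sup_{y\in\TT\setminus\{0\}}\ \sum_{[\xi]=y}|\xi/y|^{2\sigma}\,|\hat\phi(\xi)|^2\,\theta^{\nu(\xi)},\\
Z_2(\sigma,\theta)&=\sup_{y\in\TT}\ \sum_{[\xi]=y}(1+|\xi|)^{2\sigma}\big(|\hat\phi(\xi)|^2+|\hat\phi'(\xi)|^2\big)\theta^{\nu(\xi)} .
\end{align*}
The first result says that the damping by the smoother lifts the regularity strictly above $m+\frac12$.

\begin{lemma}\label{l:decay}
There is $\gamma_0\in(\frac12,\frac34]$ such that $Z_1(m+\gamma_0,\eta)$ and $Z_2(m+\gamma_0,\eta)$ are finite.
\end{lemma}

\begin{proof}
\step1 We show that both quantities are finite at $(m+\frac34,\eta_0)$ for some $\eta_0\in(0,1)$. Use \eqref{eq:phi} with $r=m+1$, and put $y_i=[\xi/g^i]$. Since $y_i=y_{i-1}/g$ for all but $\nu(\xi)$ indices, $\sum_{i\ge1}|y_i|\le2\pi(\nu(\xi)+1)$. Moreover $|b(y_i)|\le e^{C|y_i|}$. So $\prod_ib(\xi/g^i)$ and its derivative are bounded by $C_0^{\nu(\xi)+1}$, where $C_0$ depends only on $g$, $m$ and $p$.

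We have $|1-e^{-\ii\xi}|\le|y|\le\min\{\pi,|\xi|\}$ for $y=[\xi]$. Hence each term of either sum at $(m+\frac34,\eta_0)$ is at most
\[
C(1+|\xi|)^{-1/2}(C_0^2\eta_0)^{\nu(\xi)}.
\]
The points $\xi\in I_j$ with $[\xi]=y$ correspond bijectively to the chains $y,y_1,\dots,y_j$ in which each entry is a preimage of the preceding one under $x\mapsto gx$. At each step exactly one of the $g$ choices is not counted by $\nu$. Therefore
\[
\sum_{\xi\in I_j,\ [\xi]=y}(C_0^2\eta_0)^{\nu(\xi)}=\big(1+(g-1)C_0^2\eta_0\big)^j .
\]
Choose $\eta_0$ with $1+(g-1)C_0^2\eta_0<g^{1/2}$ and sum over the sets $I_j\setminus I_{j-1}$. We define $\mu_0=\frac12\sqrt{\eta_0}$. As $\eta\le4\mu^2$, the lemma follows in case (b), and in case (a) if $\eta\le\eta_0$.

\step2 In case (a), both quantities are finite at $(\sigma,1)$ for $0\le\sigma<m+\frac12$. Indeed, $\phi\in H^\sigma$ has compact support, so every derivative of $\hat\phi$ is square integrable with the weight $(1+|\xi|)^{2\sigma}$. The Sobolev inequality on intervals of length $2\pi$ gives $Z_2(\sigma,1)<\infty$. For integers $\alpha\ne0$, $\hat\phi$ vanishes to order $m+1$ at $2\pi\alpha$. By Taylor's formula and the Cauchy--Schwarz inequality,
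\[
|\hat\phi(y+2\pi\alpha)|^2\le|y|^{2m+1}\int_{-\pi}^\pi|\hat\phi^{(m+1)}(t+2\pi\alpha)|^2\,dt .
\]
Since $2\sigma\le2m+1$, this gives $Z_1(\sigma,1)<\infty$.

\step3 It remains to treat case (a) with $\eta=\eta_0^t$, $0<t<1$. By H\"older's inequality, both quantities are finite at
\[
\big(t(m+\tfrac34)+(1-t)\sigma,\ \eta\big).
\]
The first entry exceeds $m+\frac12$ if $\sigma$ is close enough to $m+\frac12$.
\end{proof}

Fix $\gamma\in(\frac12,\gamma_0)$. For vectors with mean zero, define the discrete Sobolev norms by
\[
|\bz|_\sigma^2=\sum_{x\in X_0\setminus\{0\}}|x|^{2\sigma}|\hat z(x)|^2 .
\]

\begin{proposition}\label{p:sobolev}
There is $\rho_0\in(0,1)$ such that $|E^k\bz|_\sigma\le C\rho_0^k|\bz|_\sigma$ for $-\gamma\le\sigma\le m+\gamma$, all $k\ge0$ and all $\bz$ with mean zero.
\end{proposition}

\begin{proof}
Put $\kappa=\frac m2+\gamma$ and $\varepsilon=2(\gamma_0-\gamma)$. Write $\tilde u_v$ for the vector $u_v^t$ with $t=\frac12$.

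\step1 By \eqref{eq:contr}, $2I-B_v^\circ\ge I+u_vu_v^*\ge2u_vu_v^*$. Hence $u_v^*(2I-B_v^\circ)^{-1}u_v\le\frac12$, and
\[
0<\Gamma_v(\tfrac12)\le\frac1{1-d_v/2}\le2 .
\]
If $v$ has a parent, this gives
\[
|s_v|\,\Gamma_v(\tfrac12)\le\frac{2|s_v|}{1+|s_v|^2}\le1 .
\]
So the damping by the smoother outweighs the factors $\Gamma_v$, however few smoothing steps are used.

Let $v=(j,y)$, $x\in L(v)$ and $\xi=g^jx\in I_j$, and put $\varrho_v(x)=|y/\xi|\le1$. By \eqref{eq:dressed}, \eqref{eq:partial} and Lemma \ref{l:F},
\[
|\tilde u_v(x)|^2\le C|\xi/y|^m|\hat\phi(\xi)|^2\eta^{\nu(\xi)} .
\]
Since $2\kappa+\varepsilon+m=2(m+\gamma_0)$, Lemma \ref{l:decay} yields
\begin{equation}\label{eq:row}
\sum_{x\in L(v)}\varrho_v(x)^{-2\kappa-\varepsilon}|\tilde u_v(x)|^2\le C .
\end{equation}
Moreover $d_v\le C|y|^m$ and $|y|\le\min\{\pi,g^j|x|\}$. So for each leaf $x$,
\begin{equation}\label{eq:col}
\sum_{v\succeq x}d_v\varrho_v(x)^\varepsilon\le C\sum_{j\ge0}\min\big\{(g^j|x|)^m,(g^j|x|)^{-\varepsilon}\big\}\le C .
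\end{equation}

\step2 Let $|\kappa'|\le\kappa$. For $x,x'\in L(v)$ we have $|x/x'|^{\kappa'}\le\varrho_v(x)^{-\kappa}\varrho_v(x')^{-\kappa}$. Let $z$ and $z'$ be nonnegative vectors indexed by the leaves. By \eqref{eq:dressed},
\[
\sum_{x,x'}\big|\big((2I-B)^{-1}\big)_{xx'}\big|\,\Big|\frac x{x'}\Big|^{\kappa'}z(x)z'(x')\le\|z\|_2\|z'\|_2+\sum_vd_v\,R_v(z)R_v(z'),
\]
where $R_v(z)=\sum_{x\in L(v)}\varrho_v(x)^{-\kappa}|\tilde u_v(x)|z(x)$. By \eqref{eq:row},
\[
R_v(z)^2\le C\sum_{x\in L(v)}\varrho_v(x)^\varepsilon z(x)^2,
\]
and \eqref{eq:col} gives $\sum_vd_vR_v(z)^2\le C\|z\|_2^2$. So the double sum is at most $C\|z\|_2\|z'\|_2$.

\step3 By Lemma \ref{l:energy}, $B\ge\delta I$. By Proposition \ref{p:dom}, the bound of step 2 holds with $(\lambda I-B)^{-1}$ in place of $(2I-B)^{-1}$ whenever $|\lambda-1|\ge1$. Take $\kappa'=\sigma-\frac m2$ and use \eqref{eq:B} and (A1). We find that $(\zeta I-E)^{-1}$ is bounded in the norm $|\cdot|_\sigma$ by a constant $K_0\ge1$ for all $|\zeta|\ge1$. By the Neumann series it is bounded by $2K_0$ for $|\zeta|\ge\rho_0=1-1/(2K_0)$. Cauchy's formula on the circle $|\zeta|=\rho_0$ gives the claim.
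\end{proof}

By duality, both $T=E$ and $T=E^*$ satisfy
\begin{equation}\label{eq:both}
\|T^k\|_2\le C\rho_0^k,\qquad|T^k\bz|_{-\gamma}\le C\rho_0^k|\bz|_{-\gamma}.
\end{equation}
To localize $T^k$ in space we use the matrices $Y_\tau=\operatorname{diag}(e^{\ii\alpha\tau})_{\alpha=0}^{n-1}$, $\tau\in X_0$, and the commutators $[Y,T]=YT-TY$.

\begin{lemma}\label{l:comm}
For $T\in\{E,E^*\}$, $\tau\in X_0$, $k\ge1$ and $\bz$ with mean zero,
\[
\|[Y_\tau,T^k]\bz\|_2\le Ck\rho_0^k\,|\tau|^\gamma\,|\bz|_{-\gamma}.
\]
\end{lemma}

\begin{proof}
We have $[Y_\tau,T^k]=\sum_{i=0}^{k-1}T^i[Y_\tau,T]T^{k-1-i}$. By \eqref{eq:both}, it suffices to treat $k=1$ and $\tau\ne0$.

The part of $\bz$ with frequencies $|x|\le2|\tau|$ has Euclidean norm at most $(2|\tau|)^\gamma|\bz|_{-\gamma}$, so $\|T\|_2\le C$ takes care of it. We may thus assume that $\hat z(x)=0$ for $|x|\le2|\tau|$. Then $Y_\tau\bz$ has mean zero, $|Y_\tau\bz|_{-\gamma}\le2|\bz|_{-\gamma}$, and $[Y_\tau,\Pi]\bz=0$. By \eqref{eq:additive}, it remains to estimate the commutators with $T_j$. The adjoints $T_j^*$ are handled in the same way, with the roles of $U_j$ and $V_j$ exchanged.

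For a $2\pi g^j$-periodic function $W$ put
\[
\|W\|_{(j)}^2=\sup_{y\in\TT}\sum_{\xi\in I_j,\ [\xi]=y}(1+|\xi|)^{2\gamma}|W(\xi)|^2 .
\]
The function $g^{jm}f(\xi/g^j)w_j(\xi)$ and its derivative are bounded by $C(1+|\xi|)^m$. By \eqref{eq:U} and Lemma \ref{l:decay}, $\|W\|_{(j)}+\|W'\|_{(j)}\le C$ for $W=U_j$ and $W=V_j$. A shift by $|t|\le1$ changes the periodically extended weight $1+|\xi|$ by a factor of at most $2$. Hence
\begin{equation}\label{eq:shift}
\|W(\cdot+t)\|_{(j)}\le C,\qquad\|W(\cdot+t)-W\|_{(j)}\le C|t|,\qquad|t|\le1 .
\end{equation}

Let $\tilde T$ be defined like $T_j$, with functions $W_1,W_2$ in place of $U_j,V_j$. The Cauchy--Schwarz inequality on each set $\{x:[g^jx]=y\}$ gives, for any $\bz'$ with mean zero,
\begin{equation}\label{eq:block}
\|\tilde T\bz'\|_2\le\|W_1\|_{(j)}\|W_2\|_{(j)}\,g^{-j\gamma}|\bz'|_{-\gamma}.
\end{equation}
In particular, $\|[Y_\tau,T_j]\bz\|_2\le Cg^{-j\gamma}|\bz|_{-\gamma}$. The matrix $Y_\tau^{-1}T_jY_\tau$ has the same form as $T_j$, with $U_j$ and $V_j$ shifted by $t=g^j\tau$. If $g^j|\tau|\le1$, then \eqref{eq:shift} and \eqref{eq:block} therefore improve the bound by the factor $g^j|\tau|$. Finally,
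\[
\sum_{j\ge0}g^{-j\gamma}\min\{1,g^j|\tau|\}\le C|\tau|^\gamma ,
\]
because $0<\gamma<1$.
\end{proof}

We use the Calder\'on--Zygmund theorem in the following form. Let $\dist$ be the cyclic distance on $\ZZ/n\ZZ$. Suppose that $\|G\|_2\le M$ and that
\begin{equation}\label{eq:hormander}
\sum_{\beta:\ \dist(\beta,\alpha)\ge2\dist(\alpha,\alpha')}|G_{\beta\alpha}-G_{\beta\alpha'}|\le M\qquad\text{for all }\alpha\ne\alpha',
\end{equation}
and that the same holds for $G^*$. Then $G$ and $G^*$ are of weak type $(1,1)$ with constant $CM$, see \cite[Chapter III]{CW}. Here $C$ is absolute, since the doubling constant of $\ZZ/n\ZZ$ does not depend on $n$. Marcinkiewicz and Riesz--Thorin interpolation and duality give $\|G\|_q\le CM\bar q$ for $1<q<\infty$.

\begin{proof}[Proof of Theorem \ref{t:upper}]
We verify \eqref{eq:hormander} for $G=T^k$, $T\in\{E,E^*\}$, with $M=Ck\rho_0^k$. Let $h=\dist(\alpha,\alpha')$, and let $\bz$ be the difference of the coordinate vectors at $\alpha$ and $\alpha'$. Since $\frac12<\gamma<1$,
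\[
|\bz|_{-\gamma}^2\le\frac1n\sum_{x\in X_0\setminus\{0\}}|x|^{-2\gamma}\min\{4,h^2x^2\}\le Ch^{2\gamma-1}.
\]

Fix a smooth even function $\chi$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Let $R=2^ih\le n/2$ with $i\ge1$, and let $Y$ be the diagonal matrix with entries $\chi(\dist(\beta,\alpha)/R)$. The Fourier series of the $n$-periodization of $\chi((\cdot-\alpha)/R)$ gives
\[
Y=\sum_{\tau\in\frac{2\pi}n\ZZ}\frac Rn\hat\chi(R\tau)e^{-\ii\alpha\tau}Y_{[\tau]},\qquad\sum_{\tau\in\frac{2\pi}n\ZZ}\frac Rn|\hat\chi(R\tau)|\,|\tau|^\gamma\le CR^{-\gamma}.
\]
By Lemma \ref{l:comm}, $\|[Y,T^k]\bz\|_2\le Ck\rho_0^kR^{-\gamma}h^{\gamma-1/2}$. Since $Y\bz=\bz$, the vectors $T^k\bz$ and $-[Y,T^k]\bz$ agree at all $\beta$ with $\dist(\beta,\alpha)\ge R$. By the Cauchy--Schwarz inequality,
\[
\sum_{R\le\dist(\beta,\alpha)<2R}|(T^k\bz)_\beta|\le Ck\rho_0^k\,(h/R)^{\gamma-1/2}.
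\]
Summation over $i$ proves \eqref{eq:hormander}. Together with \eqref{eq:both}, we obtain $\|E^k\|_q\le Ck\rho_0^k\,\bar q$ for $1<q<\infty$.

If $\bar q>\ell+2$, choose $q_0$ on the same side of $2$ as $q$ with $\bar q_0=\ell+2$. Then
\[
\|E^k\|_q\le n^{1/(\ell+2)}\|E^k\|_{q_0}\le Ck\rho_0^k\,\ell .
\]
The theorem follows with any $\rho\in(\rho_0,1)$.
\end{proof}

\begin{corollary}\label{c:count}
Assume \textup{(A1)--(A4)} and fix $\varepsilon\in(0,1)$. The least $k$ with $\|E^k\|_q\le\varepsilon$ is of exact order $1+\log\Lambda$, uniformly in $n$ and $q$. The V-cycle is optimal in $\ell^q$ if and only if $1<q<\infty$. For $q\in\{1,\infty\}$ and $n\to\infty$, we have $\|E\|_q\asymp\log n$, and the number of cycles is of exact order $\log\log n$.
\end{corollary}

\begin{proof}
By Theorem \ref{t:lower}, $\|E^k\|_q\ge1$ for $0\le k\le\min\{\Lambda/K,\log\Lambda/\log K\}$. By Theorem \ref{t:upper}, $\|E^k\|_q\le\varepsilon$ once $k\ge1$ and $k\ge\log(C\Lambda/\varepsilon)/\log(1/\rho)$. The case $k=1$ of the two theorems gives the order of $\|E\|_q$.
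\end{proof}

\section{Grid transfer operators from pseudo-splines}\label{sec:splines}

We check the hypotheses for the binary symbols $p_{J,L}$ and the ternary symbols $\tilde p_{J,L}$ of \cite[section 4]{CDRT}. They satisfy \eqref{eq:zero} with
\begin{align*}
g&=2,& r&=2J,& |b(x)|&=\sum_{i=0}^{L}\binom{J-1+i}{i}\sin^{2i}\frac x2,\\
g&=3,& r&=J+1,& |b(x)|&=\sum_{i=0}^{(L-1)/2}\binom{J+i}{i}\Big(\frac43\sin^2\frac x2\Big)^{i},
\end{align*}
respectively. Since $|b|\ge1$, none of them vanishes on $[-\pi/g,\pi/g]$. For the regularity we use a standard estimate, compare \cite{Eir}.

\begin{lemma}\label{l:reg}
Let $\Theta=\max_y\sum_{gx=y}|b(x)|^2$. Then $\phi\in H^\sigma(\RR)$ for all $\sigma<\sigma_*=r-\frac12\log_g\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $|\hat\phi(\xi)|\le Cg^{-jr}\prod_{i=1}^j|b(\xi/g^i)|$ on $I_j\setminus I_{j-1}$. The square of the product, summed over the $\xi\in I_j$ with $[\xi]=y$, is at most $\Theta^j$. So the integral of $|\hat\phi|^2$ over $I_j\setminus I_{j-1}$ is at most $Cg^{-2j\sigma_*}$.
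\end{proof}

In the binary case the sum in Lemma \ref{l:reg} is convex in $\sin^2(x/2)$, so $\Theta=1+\binom{J+L}{L}^2$. For $\tilde p_{3,3}$, $\tilde p_{5,3}$ and $\tilde p_{5,5}$ the function $|b|$ equals, respectively,
\[
\tfrac13(11-8\cos x),\qquad5-4\cos x,\qquad\tfrac13(57-68\cos x+14\cos2x).
\]
Only the constant term and the term $\cos3x$ of $|b|^2$ survive the summation. Table \ref{tab} lists the results for the twelve schemes tested in \cite{CDRT}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc@{\qquad}lccc}
\toprule
binary & $r$ & $\Theta$ & $\sigma_*$ & ternary & $r$ & $\Theta$ & $\sigma_*$\\
\midrule
$p_{1,0}$ & 2 & 2 & 1.5 & $\tilde p_{1,1}$ & 2 & 3 & 1.5\\
$p_{2,0}$ & 4 & 2 & 3.5 & $\tilde p_{2,1}$ & 3 & 3 & 2.5\\
$p_{2,1}$ & 4 & 10 & 2.33 & $\tilde p_{3,1}$ & 4 & 3 & 3.5\\
$p_{3,0}$ & 6 & 2 & 5.5 & $\tilde p_{3,3}$ & 4 & 51 & 2.21\\
$p_{3,1}$ & 6 & 17 & 3.95 & $\tilde p_{5,3}$ & 6 & 99 & 3.90\\
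$p_{3,2}$ & 6 & 101 & 2.67 & $\tilde p_{5,5}$ & 6 & $6611/3$ & 2.49\\
\bottomrule
\end{tabular}
\caption{Orders of the zero conditions and lower bounds (rounded down) for the Sobolev regularity.}
\label{tab}
\end{table}

In the following examples the smoother is any of those in Example \ref{ex:smoothers}.

\begin{example}
The B-spline scheme of degree $d$ and any arity has $r=d+1$ and $\sigma_*=d+\frac12$. Theorem \ref{t:lower} applies for every $d\ge m/2$. Corollary \ref{c:count} applies for every $d\ge m$, already with one pre- and one post-smoothing step. Thus the degree $m$ attains the order $\log\log n$ in the maximum norm, and no higher degree improves this order.
\end{example}

\begin{example}
For the periodic Laplacian, $m=2$, Theorem \ref{t:lower} applies to all schemes in Table \ref{tab}. Corollary \ref{c:count} applies with one smoothing step to $p_{2,0}$, $p_{3,0}$, $p_{3,1}$, $p_{3,2}$, $\tilde p_{2,1}$, $\tilde p_{3,1}$ and $\tilde p_{5,3}$. With sufficiently many steps it applies to all schemes with $r\ge3$.

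For the periodic biharmonic problem, $m=4$, Theorem \ref{t:lower} applies to all schemes in the table except the two linear B-splines. Corollary \ref{c:count} applies with one smoothing step to $p_{3,0}$, and with sufficiently many steps to all schemes with $r=6$.
\end{example}

\begin{example}
Consider the periodic Poisson problem in $d$ dimensions with the $(2d+1)$-point stencil on every level, multilinear interpolation and full weighting. Use the same fixed number of pre- and post-smoothing steps of the Jacobi method with weight $\omega\in(0,1)$. On grid functions that depend on one coordinate only, this V-cycle acts as \eqref{eq:cycle} with $f(x)=2-2\cos x$, $p=p_{1,0}$ and the Jacobi weight $\omega/d$. So the lower bound of Theorem \ref{t:lower} holds for this method in every dimension.
\end{example}

\section{Conclusions}\label{sec:concl}

Within the class (A1)--(A3), no choice of arity, degree of polynomial generation or smoothness makes the symmetric V-cycle optimal in the maximum norm. Under (A4), optimality extends to all $\ell^q$ with $1<q<\infty$, and the loss at the two endpoints is exactly a factor $\log\log n$ in the number of cycles. These statements are asymptotic, and we have not estimated the constants.

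The upper bound is univariate and makes no claim for symbols with only $m$ zero conditions. Neither bound covers Toeplitz matrices, nonsymmetric cycles or Krylov acceleration. It would also be of interest to know how fast the number of smoothing steps must grow on the coarse levels to restore optimality in the maximum norm.

\begin{thebibliography}{99}

\bibitem{AD} A. Aric\`o, M. Donatelli, A V-cycle multigrid for multilevel matrix algebras: proof of optimality, \emph{Numer. Math.} 105 (2007), 511--547.

\bibitem{ADS} A. Aric\`o, M. Donatelli, S. Serra-Capizzano, V-cycle optimal convergence for certain (multilevel) structured linear systems, \emph{SIAM J. Matrix Anal. Appl.} 26 (2004), 186--214.

\bibitem{CDRT} M. Charina, M. Donatelli, L. Romani, V. Turati, Multigrid methods: grid transfer operators and subdivision schemes, arXiv:1608.03524 (2016).

\bibitem{CW} R. R. Coifman, G. Weiss, \emph{Analyse harmonique non-commutative sur certains espaces homog\`enes}, Lecture Notes in Math. 242, Springer, 1971.

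\bibitem{Lp} \emph{Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms}, preprint, arXiv:2612.47065.

\bibitem{Eir} T. Eirola, Sobolev characterization of solutions of dilation equations, \emph{SIAM J. Math. Anal.} 23 (1992), 1015--1030.

\bibitem{Jaf} S. Jaffard, Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 461--476.

\bibitem{JW} B. Jones, M. West, Covariance decomposition in undirected Gaussian graphical models, \emph{Biometrika} 92 (2005), 779--786.

\bibitem{Kri} E. Kritchevski, Spectral localization in the hierarchical Anderson model, \emph{Proc. Amer. Math. Soc.} 135 (2007), 1431--1440.

\bibitem{Mah} K. Mahler, An application of Jensen's formula to polynomials, \emph{Mathematika} 7 (1960), 98--100.

\bibitem{McC} S. F. McCormick, Multigrid methods for variational problems: general theory for the V-cycle, \emph{SIAM J. Numer. Anal.} 22 (1985), 634--643.

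\bibitem{Reu1} A. Reusken, On maximum norm convergence of multigrid methods for two-point boundary value problems, \emph{SIAM J. Numer. Anal.} 29 (1992), 1569--1578.

\bibitem{Reu2} A. Reusken, On maximum norm convergence of multigrid methods for elliptic boundary value problems, \emph{SIAM J. Numer. Anal.} 31 (1994), 378--392.

\bibitem{Vas} P. S. Vassilevski, \emph{Multilevel Block Factorization Preconditioners}, Springer, 2008.

\end{thebibliography}

\end{document}
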